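\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\bR{\mathbb{R}}
\def\bN{\mathbb{N}}
\def\bE{\mathbb{E}}
\def\M{\mathcal{M}}
\def\cA{\mathcal{A}}
\def\cH{\mathcal{H}}
\def\cP{\mathcal{P}}
\def\<{\langle}
\def\>{\rangle}
\def\ffi{\varphi}
\def\tr{\mathrm{tr}}
\def\Tr{\mathrm{Tr}}
\def\1{\mathbf{1}}

\begin{document}

\centerline{\LARGE A short derivation of the strong converse exponent}
\medskip
\centerline{\LARGE of state discrimination in operator algebras}
\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
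\end{center}

\begin{abstract}
Hiai and Mosonyi proved that the strong converse exponents of two normal states on an injective
von Neumann algebra equal their Hoeffding anti-divergence, provided that the sandwiched R\'enyi
divergence of the states is finite for some order $\alpha>1$. We give a short direct proof under
the same finiteness assumption. It uses no approximation by subalgebras, no pinching and no large
deviation theorem, and it does not rely on the finite-dimensional or the commutative case. The
main step is a tail estimate for relative modular operators, which follows from the Jordan
decomposition of a normal functional. Injectivity plays no role, so the formula is obtained for
every von Neumann algebra and, under the same assumption, for states on every unital
$C^*$-algebra.
\end{abstract}

\tableofcontents

\section{Introduction}\label{Sec-1}

Suppose that a state $\rho$ is to be distinguished from a state $\sigma$ using $n$ copies, with
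type II error probability at most $e^{-nr}$. The strong converse exponent is the smallest possible
exponential decay rate of the probability of correctly accepting $\rho$. For matrix algebras,
Mosonyi and Ogawa \cite{MO} identified it with the Hoeffding anti-divergence, a Legendre-type
transform of the sandwiched R\'enyi divergences $D_\alpha^*$, $\alpha>1$, of \cite{MDSFT,WWY}.
These divergences were defined on von Neumann algebras by Berta, Scholz and Tomamichel \cite{BST}
and by Jen\v cov\'a \cite{Je1,Je2}. Assuming that $D_\alpha^*(\rho\|\sigma)<+\infty$ for some
$\alpha>1$, Mosonyi \cite{Mo} extended the formula to $B(\cH)$, and Hiai and Mosonyi
\cite[Theorem 3.7]{HM} extended it to all injective von Neumann algebras.

The lower bound on the exponent has short proofs \cite{Na,MO,BST,CG}; the difficulty lies in
showing that it is attained. In \cite{MO} this is done by pinching, followed by a large deviation
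analysis of the resulting classical problem. The proof in \cite{HM} is a reduction to that result.
It needs the theorem of Connes and Elliott that injective algebras are approximately
finite-dimensional, a martingale convergence theorem for $D_\alpha^*$, and a minimax argument.
Junge and LaRacuente \cite{JL} removed injectivity when $\rho$ is dominated by a multiple of
$\sigma$. They use Haagerup's reduction, approximation by densities with finite spectrum, and
pinching, and then apply the result of \cite{HM}. Haagerup's reduction is also used in
\cite[Sec.~VI]{HMT} to study regularized measured and hockey stick R\'enyi divergences on general
von Neumann algebras. A semifinite version of the Mosonyi--Ogawa formula is obtained by
approximation in \cite{LQZ}.

In this paper we work directly in the given algebra and its tensor powers. In Theorem \ref{T-3.1}
we show, for faithful $\sigma$ and $u=(\alpha-1)/\alpha$, that $e^{uD_\alpha^*(\rho\|\sigma)}$ is
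the best constant $C$ for which
\[
\rho^{\otimes n}(T)\le C^n\sigma^{\otimes n}(T)^u\qquad\text{for all $n$ and all tests $T$}.
\]
The idea is that such an inequality bounds the spectral tails, in the vector representing
$\rho^{\otimes n}$, of the relative modular operator $\Delta_{\omega,\sigma}^{\otimes n}$ for
\emph{every} normal state $\omega$ (Lemma \ref{L-3.2}). This spectral distribution is the law of a
product of i.i.d.\ random variables, so the tail bounds give a moment bound for one copy.
Maximizing the moment over $\omega$ gives the sandwiched divergence. Since the strong converse
exponent is convex in $r$ for elementary reasons, the formula follows by looking at its affine
minorants (Theorem \ref{T-3.5}). The cutoff rate representation (Corollary \ref{C-3.7}) and the
$C^*$-algebra version (Theorem \ref{T-4.1}) are immediate consequences. The results of \cite{HM}
on martingale convergence and on measured divergences are neither used nor reproved.

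Several ingredients have precedents. The maximization over $\omega$ is the Araki--Masuda norm
\cite{AM}, by which $D_\alpha^*$ is defined in \cite{BST}. Ke Li's lemma \cite{Li}, extended to
von Neumann algebras in \cite{PW}, relates tests to spectral tails of the relative modular
operator of the two hypotheses; Lemma \ref{L-3.2} is a statement of this kind with a third state.
Its proof uses the familiar factorization argument of \cite{Do}, applied to the inequality
$\rho\le\lambda\sigma+(\rho-\lambda\sigma)_+$ in the spirit of the smoothing lemma of \cite{DR}.
Removing a factor linear in $n$ by taking $n$th roots is the tensor power trick \cite{Tao}. It is
used in a related way in \cite[Sec.~7.2]{CMI}, to compare real and complex interpolation norms for
the conditional mutual information.

Section \ref{Sec-2} collects the definitions and the standard facts that we need; a general
reference is \cite{Hi2}. We use one half of the known equivalence between the definitions of
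$D_\alpha^*$ in \cite{BST} and \cite{Je1}, and for completeness we prove it in Appendix
\ref{Sec-A}.

\section{Sandwiched R\'enyi divergences}\label{Sec-2}

Let $\M$ be a von Neumann algebra and let $\rho,\sigma$ be normal states on it. A \emph{test} is
an element $T$ with $0\le T\le\1$. For a normal state $\omega$ we write $s(\omega)$ for its
support projection, and $\omega_n:=\omega^{\otimes n}$ for the product state on
$\M^{\overline\otimes n}$. Logarithms are natural. The parameters $\alpha\in(1,+\infty)$ and
$u\in(0,1)$ are always related by
\[
u=\frac{\alpha-1}{\alpha}.
\]
If $s(\rho)\not\le s(\sigma)$, then $D_\alpha^*(\rho\|\sigma):=+\infty$. Otherwise
$D_\alpha^*(\rho\|\sigma)$ is defined in the reduced algebra $s(\sigma)\M s(\sigma)$. We therefore
assume in the rest of this section that $\sigma$ is faithful.

Let $(\M,\cH,J,\cP)$ be the standard form of $\M$ \cite{Ha}. Then $J\M'J=\M$, and each
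$\ffi\in\M_*^+$ is given by a unique vector $\xi_\ffi\in\cP$, which satisfies
$J\xi_\ffi=\xi_\ffi$. For a normal state $\omega$, the \emph{relative modular operator} is
$\Delta_{\omega,\sigma}:=S^*\overline S$, where $S(x\xi_\sigma):=x^*\xi_\omega$ for $x\in\M$. Thus
$\M\xi_\sigma$ is a core of $\Delta_{\omega,\sigma}^{1/2}$, and
\begin{equation}\label{F-2.1}
\|\Delta_{\omega,\sigma}^{1/2}x\xi_\sigma\|=\|x^*\xi_\omega\|\le\|x\|,\qquad x\in\M.
\end{equation}
The state $\sigma_n$ is faithful, and in the standard form of $\M^{\overline\otimes n}$ on
$\cH^{\otimes n}$ one has
\begin{equation}\label{F-2.2}
\xi_{\rho_n}=\xi_\rho^{\otimes n},\qquad
\Delta_{\omega_n,\sigma_n}=\Delta_{\omega,\sigma}^{\otimes n}.
\end{equation}

Let $L^\infty(\M,\sigma)\subseteq\M_*$ be the space of the functionals
$\sigma^y:=\<\xi_\sigma,(\cdot)\,y\xi_\sigma\>$, $y\in\M'$, where $\sigma^y$ is given the norm
$\|y\|$. (In the notation of Appendix \ref{Sec-A}, this is $h_\sigma^{1/2}\M h_\sigma^{1/2}$.)
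\emph{Kosaki's symmetric $L^\alpha$-space} \cite{Ko} is the complex interpolation space
$C_{1/\alpha}(L^\infty(\M,\sigma),\M_*)$. We denote its norm by $\|\cdot\|_{\alpha,\sigma}$, with
the value $+\infty$ outside the space. As in \cite{Je1,HM}, the \emph{sandwiched R\'enyi
divergence} is
\begin{equation}\label{F-2.3}
D_\alpha^*(\rho\|\sigma):=\frac1u\log\|\rho\|_{\alpha,\sigma}.
\end{equation}
By the definition of the interpolation norm, if $\|\rho\|_{\alpha,\sigma}<N$, then there is a
bounded continuous function $F:\{0\le\operatorname{Re}z\le1\}\to\M_*$, holomorphic in the
interior, such that
\begin{equation}\label{F-2.4}
F(1/\alpha)=\rho,\qquad\|F(1+it)\|\le N,\qquad F(it)=\sigma^{y_t}\ \text{ with }\ \|y_t\|\le N
\end{equation}
for all $t\in\bR$. Besides this, we need only the following description of the norm.

\begin{proposition}[\cite{Je1,Je2}]\label{P-2.1}
If $\sigma$ is faithful, then for every $\alpha>1$,
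\begin{equation}\label{F-2.5}
\|\rho\|_{\alpha,\sigma}\le\sup_\omega\|\Delta_{\omega,\sigma}^{u/2}\xi_\rho\|^2,
\end{equation}
where $\omega$ runs over the normal states of $\M$, and the norm on the right is $+\infty$ if
$\xi_\rho$ is not in the domain of $\Delta_{\omega,\sigma}^{u/2}$.
\end{proposition}

In fact equality holds, and the right-hand side is the quantity used to define $D_\alpha^*$ in
\cite{BST}. The inequality is a form of $L^p$--$L^q$ duality; see Appendix \ref{Sec-A}.

\begin{example}\label{E-2.2}
For density matrices one has
\[
\|\rho\|_{\alpha,\sigma}=\|\sigma^{-u/2}\rho\sigma^{-u/2}\|_\alpha=\|A\|_\alpha,\qquad
\|\Delta_{\omega,\sigma}^{u/2}\xi_\rho\|^2=\Tr\,\omega^uA,
\]
where $A:=\rho^{1/2}\sigma^{-u}\rho^{1/2}$. Hence \eqref{F-2.5} follows by taking
$\omega=A^\alpha/\Tr A^\alpha$.
\end{example}

\section{The von Neumann algebra case}\label{Sec-3}

\subsection{A characterization of sandwiched R\'enyi divergences by tests}\label{Sec-3.1}

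\begin{theorem}\label{T-3.1}
Let $\rho,\sigma$ be normal states on a von Neumann algebra $\M$, with $\sigma$ faithful. For
$\alpha>1$ and $C\in(0,+\infty)$ the following are equivalent:
\begin{itemize}
\item[\rm(a)] $\|\rho\|_{\alpha,\sigma}\le C$;
\item[\rm(b)] $\rho_n(T)\le C^n\sigma_n(T)^u$ for every $n\in\bN$ and every test
$T\in\M^{\overline\otimes n}$.
\end{itemize}
\end{theorem}

The proof rests on one lemma. Its commutative version is obvious: the event
$\{d\omega/d\sigma>t\}$ has $\sigma$-probability at most $1/t$, and it can be used as a test. In
general the spectral projections of $\Delta_{\omega,\sigma}$ do not lie in $\M$, and the lemma
says that this costs at most a factor $4$.

\begin{lemma}\label{L-3.2}
Let $\sigma$ be faithful, $u\in(0,1)$ and $K>0$. Assume that $\rho(T)\le K\sigma(T)^u$ for every
test $T\in\M$. Then for every normal state $\omega$ and every $t>0$,
\[
\|1_{(t,+\infty)}(\Delta_{\omega,\sigma})\,\xi_\rho\|^2\le4Kt^{-u}.
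\]
\end{lemma}

\begin{proof}
Put $\lambda:=Kt^{1-u}$. Let $\ffi:=(\rho-\lambda\sigma)_+$ be the positive part in the Jordan
decomposition, and let $e$ be its support projection. Since $v^u-v\le1$ for $v\ge0$,
\begin{equation}\label{F-3.1}
\|\xi_\ffi\|^2=\ffi(\1)=\rho(e)-\lambda\sigma(e)
\le Kt^{-u}\bigl[(t\sigma(e))^u-t\sigma(e)\bigr]\le Kt^{-u}.
\end{equation}
As $\rho\le\lambda\sigma+\ffi$, the map
\[
\sqrt\lambda\,x\xi_\sigma\oplus x\xi_\ffi\,\longmapsto\,x\xi_\rho,\qquad x\in\M,
\]
is a well-defined contraction. Extend it to $V:\cH\oplus\cH\to\cH$ by continuity, and by zero on
the orthogonal complement of its domain. That domain and its complement are invariant under all
$x\oplus x$, $x\in\M$, so $V(x\oplus x)=xV$. Hence the two components of $V$ are contractions
$a',b'\in\M'$, and $\xi_\rho=\sqrt\lambda\,a'\xi_\sigma+b'\xi_\ffi$. Applying $J$ gives
\[
\xi_\rho=\sqrt\lambda\,a\xi_\sigma+b\xi_\ffi
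\]
with contractions $a:=Ja'J$ and $b:=Jb'J$ in $\M$. For
$P:=1_{(t,+\infty)}(\Delta_{\omega,\sigma})$, the spectral theorem, \eqref{F-2.1} and
\eqref{F-3.1} now yield
\[
\|P\xi_\rho\|\le\sqrt{\lambda/t}\,\|\Delta_{\omega,\sigma}^{1/2}a\xi_\sigma\|+\|\xi_\ffi\|
\le2\sqrt{Kt^{-u}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-3.1}]
(b)$\implies$(a).\enspace
The test $T=\1$ shows that $C\ge1$. Fix a normal state $\omega$. Let $X_1,X_2,\dots$ be
independent random variables, each distributed according to the spectral measure of
$\Delta_{\omega,\sigma}^u$ in the unit vector $\xi_\rho$. By \eqref{F-2.2}, the law of
$X_1\cdots X_n$ is the spectral measure of $\Delta_{\omega_n,\sigma_n}^u$ in $\xi_{\rho_n}$. So
Lemma \ref{L-3.2}, applied in $\M^{\overline\otimes n}$ with $K=C^n$ and $t=v^{1/u}$, gives
\[
\Pr(X_1\cdots X_n>v)\le4C^n/v,\qquad v>0.
\]
For $L>1$ and $Y_i:=\min\{X_i,L\}$ it follows that
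\[
(\bE Y_1)^n=\int_0^{L^n}\Pr(Y_1\cdots Y_n>v)\,dv\le1+4C^nn\log L.
\]
Taking $n$th roots and letting $n\to\infty$ gives $\bE Y_1\le C$. Letting $L\to\infty$ gives
$\|\Delta_{\omega,\sigma}^{u/2}\xi_\rho\|^2=\bE X_1\le C$. Since $\omega$ was arbitrary, (a)
follows from \eqref{F-2.5}.

(a)$\implies$(b).\enspace
This is the known converse bound, usually derived from the monotonicity and additivity of
$D_\alpha^*$. We obtain it directly, by interpolation as in \cite{Be,Je1}. Let $N>C$, take $F$ as
in \eqref{F-2.4}, and put $f(z):=F(z)^{\otimes n}(T)$. The multilinear form
$(\ffi_1,\dots,\ffi_n)\mapsto(\ffi_1\otimes\dots\otimes\ffi_n)(T)$ on $\M_*$ has norm at most $1$.
Hence $f$ is bounded and continuous on the strip, holomorphic in its interior, and
$|f(1+it)|\le N^n$. Since $y_t^{\otimes n}$ commutes with $T^{1/2}$,
\[
|f(it)|=\bigl|\<T^{1/2}\xi_\sigma^{\otimes n},y_t^{\otimes n}T^{1/2}\xi_\sigma^{\otimes n}\>\bigr|
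\le N^n\sigma_n(T).
\]
The three lines theorem gives $\rho_n(T)=f(1/\alpha)\le N^n\sigma_n(T)^u$. Now let $N\searrow C$.
\end{proof}

\subsection{The strong converse exponent in von Neumann algebras}\label{Sec-3.2}

Let $\rho,\sigma$ be normal states on $\M$, not necessarily faithful. The following two
definitions are those of \cite{HM}.

\begin{definition}\label{D-3.3}
For $r\in\bR$, consider the sequences of tests $T_n\in\M^{\overline\otimes n}$ with
\begin{equation}\label{F-3.2}
\liminf_{n\to\infty}-\frac1n\log\sigma_n(T_n)\ge r.
\end{equation}
The \emph{strong converse exponents} $\underline{sc}_r(\rho\|\sigma)$,
$\overline{sc}_r(\rho\|\sigma)$ and $sc_r(\rho\|\sigma)$ are the infima over these sequences of,
respectively, the lower limit, the upper limit and the limit of $-\frac1n\log\rho_n(T_n)$. In the
last case only sequences for which the limit exists are admitted. Requiring strict inequality in
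\eqref{F-3.2} defines $\underline{sc}_r^0(\rho\|\sigma)$, $\overline{sc}_r^0(\rho\|\sigma)$ and
$sc_r^0(\rho\|\sigma)$.
\end{definition}

\begin{definition}\label{D-3.4}
For $r\in\bR$, the \emph{Hoeffding anti-divergence} is
\[
H_r^*(\rho\|\sigma):=\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\bigl\{r-D_\alpha^*(\rho\|\sigma)\bigr\}.
\]
\end{definition}

We also consider the optimal success probability
\[
p_n(r):=\sup\bigl\{\rho_n(T):T\in\M^{\overline\otimes n}\text{ a test},\
\sigma_n(T)\le e^{-nr}\bigr\}.
\]
For injective $\M$, the next theorem is \cite[Theorems 3.7 and 3.9]{HM}.

\begin{theorem}\label{T-3.5}
Let $\M$ be any von Neumann algebra, and let $\rho,\sigma$ be normal states on $\M$ with
$D_\alpha^*(\rho\|\sigma)<+\infty$ for some $\alpha>1$. Then for every $r\in\bR$, all six
exponents in Definition \ref{D-3.3} are equal to
\[
\lim_{n\to\infty}-\frac1n\log p_n(r)=H_r^*(\rho\|\sigma).
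\]
\end{theorem}

We first record what follows merely from taking tensor products of tests.

\begin{lemma}\label{L-3.6}
For any normal states $\rho,\sigma$ and any $r\in\bR$, the following limit exists and satisfies
\begin{equation}\label{F-3.3}
E(r):=\lim_{n\to\infty}-\frac1n\log p_n(r)=\inf_{n\in\bN}\Bigl(-\frac1n\log p_n(r)\Bigr).
\end{equation}
The function $E$ is convex, $0\le E(r)\le r_+:=\max\{r,0\}$, and all six exponents in Definition
\ref{D-3.3} equal $E(r)$.
\end{lemma}

\begin{proof}
Scalar tests show that $e^{-nr_+}\le p_n(r)\le1$. Product tests show that
\[
p_{n+m}(r)\ge p_n(r)p_m(r),\qquad p_{2n}\bigl(\tfrac{r+s}2\bigr)\ge p_n(r)p_n(s).
\]
The first inequality gives \eqref{F-3.3} by Fekete's lemma, and the second shows that $E$ is
midpoint convex. Being locally bounded, $E$ is convex and continuous.

If $\{T_n\}$ satisfies \eqref{F-3.2} and $s<r$, then $\rho_n(T_n)\le p_n(s)$ for all large $n$.
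Hence $\underline{sc}_r(\rho\|\sigma)\ge E(s)$. If $s>r$, then tests with
$\sigma_n(T_n)\le e^{-ns}$ and $p_n(s)/2\le\rho_n(T_n)\le p_n(s)$ show that
$sc_r^0(\rho\|\sigma)\le E(s)$. All six exponents lie between $\underline{sc}_r(\rho\|\sigma)$ and
$sc_r^0(\rho\|\sigma)$, so letting $s\to r$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-3.5}]
By Lemma \ref{L-3.6} it suffices to show that $E(r)=H_r^*(\rho\|\sigma)$. The assumption implies
$s(\rho)\le s(\sigma)$, so compressing a test $T$ by $s(\sigma)^{\otimes n}$ changes neither
$\rho_n(T)$ nor $\sigma_n(T)$. We may thus pass to $s(\sigma)\M s(\sigma)$ and assume that
$\sigma$ is faithful.

Let $u\in(0,1)$ and $d\in\bR$. By \eqref{F-3.3}, we have $E(s)\ge u(s-d)$ for all $s\in\bR$ if and
only if $p_n(s)\le e^{nud}(e^{-ns})^u$ for all $n$ and $s$. This is condition (b) of Theorem
\ref{T-3.1} with $C=e^{ud}$; for a given test $T\ne0$, choose $s$ with $e^{-ns}=\sigma_n(T)$.
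Therefore
\begin{equation}\label{F-3.4}
E(s)\ge u(s-d)\ \text{ for all }s\in\bR\quad\iff\quad d\ge D_\alpha^*(\rho\|\sigma).
\end{equation}
In other words, $H_r^*(\rho\|\sigma)$ is the supremum of $\ell(r)$ over all affine functions
$\ell\le E$ with slope in $(0,1)$. In particular, $H_r^*(\rho\|\sigma)\le E(r)$.

By the finiteness assumption there is at least one such function, say $\ell_0$. Let $\ell_1$ be a
supporting line of $E$ at $r$. Its slope lies in $[0,1]$, because $\ell_1(s)\le s_+$ for all $s$.
For $\theta\in(0,1)$, the function $(1-\theta)\ell_0+\theta\ell_1\le E$ has slope in $(0,1)$, so
\[
H_r^*(\rho\|\sigma)\ge(1-\theta)\ell_0(r)+\theta E(r).
\]
Letting $\theta\nearrow1$ gives $H_r^*(\rho\|\sigma)\ge E(r)$.
\end{proof}

For $\kappa\in(0,1)$, the \emph{generalized $\kappa$-cutoff rate} \cite{Cs,HM} is
\[
C_\kappa(\rho\|\sigma):=\inf\bigl\{d\in\bR:\underline{sc}_r(\rho\|\sigma)\ge\kappa(r-d)
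\text{ for all }r\in\bR\bigr\},
\]
with $\inf\emptyset:=+\infty$. Lemma \ref{L-3.6} and \eqref{F-3.4} give at once the following,
which contains \cite[Theorem 3.11]{HM}.

\begin{corollary}\label{C-3.7}
Under the assumptions of Theorem \ref{T-3.5},
$C_{(\alpha-1)/\alpha}(\rho\|\sigma)=D_\alpha^*(\rho\|\sigma)$ for every $\alpha>1$.
\end{corollary}

\begin{remark}\label{R-3.8}
As noted in \cite[Remark 3.8]{HM}, the finiteness assumption cannot be dropped from Theorem
\ref{T-3.5}. If it fails, then $H_r^*(\rho\|\sigma)=-\infty$, whereas $E(r)\ge0$.
\end{remark}

\section{The $C^*$-algebra case}\label{Sec-4}

Let $\rho,\sigma$ be states on a unital $C^*$-algebra $\cA$, with normal extensions
$\overline\rho,\overline\sigma$ to $\cA^{**}$. Following \cite[Sec.~4]{HM}, put
$D_\alpha^*(\rho\|\sigma):=D_\alpha^*(\overline\rho\|\overline\sigma)$, and define
$H_r^*(\rho\|\sigma)$ accordingly. The strong converse exponents and $p_n(r)$ are defined with
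tests in the minimal $C^*$-tensor powers $\cA^{\otimes n}$. The next result is
\cite[Theorem 4.12]{HM} without its nuclearity or injectivity assumption.

\begin{theorem}\label{T-4.1}
Let $\rho,\sigma$ be states on a unital $C^*$-algebra with $D_\alpha^*(\rho\|\sigma)<+\infty$ for
some $\alpha>1$. Then for every $r\in\bR$, all six strong converse exponents equal
$H_r^*(\rho\|\sigma)$.
\end{theorem}

\begin{proof}
Lemma \ref{L-3.6} holds in this setting with the same proof. Let $\overline p_n$ and $\overline E$
be the corresponding quantities for $\overline\rho,\overline\sigma$. By Kaplansky's density
theorem, the tests in $\cA^{\otimes n}$ are $\sigma$-weakly dense among those in
$(\cA^{**})^{\overline\otimes n}$. Hence $\overline p_n(s)\le p_n(r)\le\overline p_n(r)$ whenever
$s>r$. Since $\overline E$ is continuous, we get $E=\overline E$, and Theorem \ref{T-3.5} applies.
\end{proof}

\appendix

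\section{Proof of Proposition \ref{P-2.1}}\label{Sec-A}

We use Haagerup's spaces $L^p(\M)$ \cite{Te,Hi2}. Write $\ffi\mapsto h_\ffi$ for the
identification of $\M_*$ with $L^1(\M)$, and put $\tr\,h_\ffi:=\ffi(\1)$. For $1<p<+\infty$ and
$1/p+1/q=1$, the pairing $\tr(ab)=\tr(ba)$ identifies the dual of $L^p(\M)$ with $L^q(\M)$. The
standard form of $\M$ is realized on $L^2(\M)$, with $\xi_\ffi=h_\ffi^{1/2}$. Put
$s:=u/2\in(0,1/2)$. We use the two standard formulas
\begin{align}
\|h_\sigma^sah_\sigma^s\|_{\alpha,\sigma}&=\|a\|_\alpha, &&a\in L^\alpha(\M), \label{F-A.1}\\
\Delta_{\omega,\sigma}^s(xh_\sigma^{1/2})&=h_\omega^sxh_\sigma^{1/2-s}, &&x\in\M. \label{F-A.2}
\end{align}
The first is \cite[Theorem 9.1]{Ko}, and it is the form in which $\|\cdot\|_{\alpha,\sigma}$ is
introduced in \cite[Sec.~2]{HM}. The second is the usual description of relative modular operators
on $L^2(\M)$; see \cite{Hi1,Hi2}.

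Denote the right-hand side of \eqref{F-2.5} by $B^2$, where we may assume that $0\le B<+\infty$.
Define $p$ by $1/p=1/2+s$, so that the conjugate exponent is $2\alpha$. We claim that
\begin{equation}\label{F-A.3}
|\tr(h_\rho^{1/2}\eta)|\le B\,\|\eta h_\sigma^s\|_p,\qquad\eta\in L^2(\M).
\end{equation}
Since $\sigma$ is faithful, $\eta h_\sigma^s=0$ only for $\eta=0$, so we may assume that
$\|\eta h_\sigma^s\|_p=1$. The polar decomposition gives $\eta h_\sigma^s=h_\omega^{1/p}w$, with a
normal state $\omega$ and a partial isometry $w\in\M$. Thus $\eta h_\sigma^s=h_\omega^s\zeta$,
where $\zeta:=h_\omega^{1/2}w$ satisfies $\|\zeta\|_2\le1$. For $\xi=xh_\sigma^{1/2}$ with
$x\in\M$, \eqref{F-A.2} gives
\[
\<\zeta,\Delta_{\omega,\sigma}^s\xi\>=\tr(\zeta^*h_\omega^sxh_\sigma^{1/2-s})
=\tr(h_\sigma^s\eta^*xh_\sigma^{1/2-s})=\<\eta,\xi\>.
\]
These vectors $\xi$ form a core of $\Delta_{\omega,\sigma}^{1/2}$, hence also of
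$\Delta_{\omega,\sigma}^s$. So $\<\zeta,\Delta_{\omega,\sigma}^s\xi\>=\<\eta,\xi\>$ holds on the
whole domain of $\Delta_{\omega,\sigma}^s$. Taking $\xi=h_\rho^{1/2}$ proves \eqref{F-A.3}.

By \eqref{F-A.3}, the Hahn--Banach theorem and duality, there is a $b\in L^{2\alpha}(\M)$ with
$\|b\|_{2\alpha}\le B$ such that $\tr(h_\rho^{1/2}\eta)=\tr(b\eta h_\sigma^s)$ for all
$\eta\in L^2(\M)$. This means that $h_\rho^{1/2}=h_\sigma^sb$. Hence
$h_\rho=h_\sigma^sbb^*h_\sigma^s$, and \eqref{F-A.1} gives
$\|\rho\|_{\alpha,\sigma}=\|bb^*\|_\alpha\le B^2$.\qed

\end{document}
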